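# Compressing Residuals While Preserving the Output-to-Output Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-to-output gain compares the damage done by an attack with the energy it leaves in a detector's residual. We ask how many constant linear combinations of the residual signals are needed to preserve this gain, within a factor two, for every performance output at once. For stable linear systems with $n$ states and $m$ attack inputs, the worst-case answer depends on the version of the gain. The cyclic gain needs $\Theta(m+\log n)$ signals. The unregularized non-cyclic gain, taken over all finite horizons, needs exactly $n+m$. With regularization $\epsilon>0$ and residual transfer function $G_r$, suppose that $1+\|G_r\|_\infty^2/\epsilon\le\kappa$, where $\kappa\ge5$, and put $L=m\log\kappa$. Then $O(L\log^2L+\log n)$ signals preserve the non-cyclic gain, and $\Omega(\min\{n+m,L+\log n\})$ can be necessary. The logarithmic upper bounds are attained by random matrices that do not use the system matrices.

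## 1. Introduction

A large control system can produce far more residual signals than there are channels to attack. It is then natural to pass only a few combinations of them to the anomaly detector, provided that security is not lost. A standard measure of security is the *output-to-output gain* (OOG), the largest ratio between the energy of a performance output and that of the residual [2].

Arnström and Teixeira [1] introduced a regularized *cyclic* OOG and computed it from generalized singular values along the imaginary axis. Its semidefinite program differs from that of the *non-cyclic* OOG only by a sign constraint on the storage matrix. Their characterization suggests a question. At each frequency the residual lies in a subspace of dimension at most $m$, the number of attack inputs. Over time it can fill a space of dimension $n+m$, where $n$ is the number of states. How many residual signals do the gains need?

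Results on sketching do not settle this. A subspace embedding [5] of the whole residual space needs $n+m$ rows in general. Mantzel and Romberg [6] embed continuous families of subspaces under covering-number assumptions. Our bound for the cyclic gain is of this kind, with the state dimension replacing those assumptions. The non-cyclic gain, however, is not determined by any one frequency at a time [4].

The closest work for the non-cyclic gain is the online row sampling of Cohen, Musco and Pachocki [7]. Applied to a discrete-time system, it keeps on average $O(m\log\kappa)$ measurements per step, where $\kappa$ is a regularized condition number. The selection changes with time, as it does in sparse scheduling [8]. Here one constant matrix has to serve every input and every horizon.

The main contribution of this paper is to show that such a matrix exists and to determine its size up to a logarithmic factor squared. For stable systems and distortion at most two, the contributions are:

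1. We show that $O(m+\log n)$ Gaussian combinations preserve the cyclic gain, regardless of damping and regularization, and that this order is optimal (Theorem 1 and Proposition 1).
2. We show that $O(L\log^2L+\log n)$ combinations preserve the regularized non-cyclic gain, where $L=m\log\kappa$ and $\kappa\ge5$ (Theorem 2 and Algorithm 1).
3. We construct systems whose non-cyclic gain needs $\Omega(\min\{n,L\})$ signals with regularization and $n+m$ without it, even if dynamic filters are allowed (Proposition 2).

Section 2 defines the gains and their compression. Section 3 gives the upper bounds. Section 4 gives the lower bounds and collects the results in Theorem 3. Section 5 concludes, and the Appendix proves Theorem 2.

## 2. Output-to-output gains and compression

### 2.1. Preliminaries

Consider the system
$$\dot x=Ax+Bu,\quad x(0)=0,\qquad y_p=C_px+D_pu,\qquad y_r=C_rx+D_ru,$$
with $A$ Hurwitz, at most $n$ states ($n\ge2$), $m$ inputs and $N$ residual signals. The transfer function from $u$ to $y_r$ is $G_r$. For a regularization $\epsilon\ge0$ and a horizon $0<T\le\infty$, let
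$$E_T(u)\triangleq\int_0^T\big(|y_r|^2+\epsilon|u|^2\big)\,dt .$$
When $\epsilon>0$, we call $1+\|G_r\|_\infty^2/\epsilon$ the *condition number*. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A *Gaussian sketch* is a $d\times k$ matrix $S$ with independent $\mathcal N(0,1/d)$ entries. We use two standard facts [9]. With probability at least $1-2e^{-t}$,
$$\big||Sv|-1\big|\le(\sqrt k+\sqrt{2t})/\sqrt d\quad\text{for all unit vectors }v.\tag{1}$$
Moreover, a function of $S$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $\sqrt{2t/d}$ with probability at most $e^{-t}$.

### 2.2. The cyclic and the non-cyclic gain

**Definition 1 (Output-to-output gains).** Consider the inequality
$$\int_0^T|y_p|^2dt\le\gamma E_T(u)\quad\text{for all }u\in\mathscr L_2 .$$
The *cyclic gain* is the infimum of the $\gamma>0$ for which it holds with $T=\infty$. The *non-cyclic gain* is the infimum of those for which it holds for every $T<\infty$. An empty infimum is $\infty$.

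**Remark 1.** For controllable $(A,B)$, these are the values of the semidefinite programs of [1] with a free and with a positive semidefinite storage matrix, respectively [3]. In particular, "non-cyclic" always refers here to all finite horizons.

### 2.3. Compressions

**Definition 2 ($K$-compression).** Let $K\ge1$. A matrix $S\in\mathbb R^{d\times N}$ is a *cyclic* (*non-cyclic*) *$K$-compression* if, for every $(C_p,D_p)$, replacing $y_r$ by $Sy_r$ changes the cyclic (non-cyclic) gain by at most a factor $K$ in either direction.

Write $E_T^S$ for the energy with $Sy_r$ in place of $y_r$.

**Lemma 1.** *$S$ is a cyclic (non-cyclic) $K$-compression iff*
$$K^{-1}E_T(u)\le E_T^S(u)\le KE_T(u)\quad\text{for all }u\in\mathscr L_2\tag{2}$$
*holds for $T=\infty$ (for all $T<\infty$).*

*Proof.* Sufficiency is immediate. For necessity, the output $y_p=(y_r,\sqrt\epsilon u)$ has gain at most one before compression, which gives the left inequality. The output $y_p=(Sy_r,\sqrt\epsilon u)$ has gain at most one after compression, which gives the right one. ∎

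Letting $T\to\infty$ shows that a non-cyclic compression is also cyclic. An orthonormal basis of the range of $[C_r\ D_r]$ always gives a 1-compression with at most $n+m$ rows. Definition 2 and Lemma 1 extend to stable filters $S(s)$ by appending the filter state to $x$.

### 2.4. Removing the horizon

By time invariance and density, (2) holds for all finite $T$ iff it holds for inputs in $\mathscr L_2(-\infty,0]$, with the energies integrated over $(-\infty,0]$. We denote these energies by $E$ and $E^S$.

Let $\theta(s)=(1-s)/(1+s)$. The Laguerre functions, with Laplace transforms $\sqrt2\,\theta(s)^k/(1+s)$, form an orthonormal basis of $\mathscr L_2[0,\infty)$. Mapping their time reversals to the monomials $\zeta^k$ identifies $\mathscr L_2(-\infty,0]$ with the Hardy space $H^2$ of the unit disc $\mathbb D$.

Time reversal turns a real scalar causal filter into its adjoint. Hence $\theta$ acts as the backward shift $X$, given by $X\zeta^k=\zeta^{k-1}$ for $k\ge1$ and $X1=0$. More generally,
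$$\text{a stable filter }\ \sum_{k\ge0}G_k\theta(s)^k\ \text{ acts as }\ \sum_{k\ge0}G_kX^k.\tag{3}$$

## 3. Compressing the residual

### 3.1. Preserving the cyclic gain

A lightly damped system can vary arbitrarily fast with frequency. We therefore use a grid whose size depends only on degrees. The following argument is known from the theory of polynomial meshes [10].

**Lemma 2.** *Let $q$ be a positive function on $\mathcal X\subset\mathbb R^2$, and let $k\ge1$ be an integer. There is a set $\mathcal X_0\subset\mathcal X$ of at most $(10k^2+1)^2$ points such that*
$$\sup_{\mathcal X}|f|\le2\max_{\mathcal X_0}|f|$$
*for every bounded $f$ for which $qf$ is a polynomial of degree at most $k$.*

*Proof.* The power $f^{10k}$ lies in the space of bounded functions $g$ for which $q^{10k}g$ is a polynomial of degree at most $10k^2$. This space has dimension $D\le(10k^2+1)^2$. Fix a basis, and choose $D$ points at which the modulus of the evaluation determinant is at least half its supremum. By Cramer's rule, the Lagrange functions for these points are bounded by two. Thus $\sup|f|^{10k}\le2D\max_{\mathcal X_0}|f|^{10k}$, and $2D\le2^{10k}$. ∎

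**Theorem 1.** *Let $0<\eta\le1$ and $0<\delta<1$. Let $S$ be a Gaussian sketch with $d\ge C\eta^{-2}(m+\log(n/\delta))$ rows. With probability at least $1-\delta$,*
$$(1+\eta)^{-1}|G_r(s)v|^2\le|SG_r(s)v|^2\le(1+\eta)|G_r(s)v|^2\tag{4}$$
*for all $v\in\mathbb C^m$ and $\operatorname{Re}s\ge0$. In that event, $S$ is a cyclic $(1+\eta)$-compression for every $\epsilon\ge0$.*

*Proof.* Assume $G_r\neq0$. Let $M(s)$ consist of a maximal set of columns of $\det(sI-A)G_r(s)$ that are independent over the rational functions. Its entries are polynomials of degree at most $n$.

Let $\mathcal X$ be the closed right half-plane without the finitely many points where $M$ loses rank. On $\mathcal X$, the orthogonal projection onto the range of $G_r$ is $Q=M(M^*M)^{-1}M^*$. For fixed unit vectors $v,w$, the function $w^*Q(S^TS-I)Qv$ is bounded. Its product with $\det(M^*M)^2$ is a polynomial in $(\operatorname{Re}s,\operatorname{Im}s)$ of degree at most $4nm$. Lemma 2 gives a grid of at most $C(nm)^4$ points that does not depend on $S,v,w$.

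At each grid point, the range of $Q$ lies in the complexification of a real subspace of dimension at most $2m$. By (1) and a union bound, $\|Q(S^TS-I)Q\|\le\eta/4$ on the grid with probability at least $1-\delta$. The norm is then at most $\eta/2$ on $\mathcal X$. This gives (4) on $\mathcal X$, and continuity gives it at the omitted points. Parseval's identity and Lemma 1 give the last claim. ∎

### 3.2. Preserving the non-cyclic gain

For the non-cyclic gain we reduce the number of signals in stages. Repeated halving is a standard device for embedding problems [11]. Here it keeps the norm of each sketch bounded.

> **Algorithm 1** Compressing the residual by repeated halving.
>
> **Input:** number of residuals $N$, target $d$.
> **Output:** a matrix $S$ with at most $d$ rows.
>
> 1. $S\leftarrow I_N$ and $k\leftarrow N$.
> 2. If $k\le d$, return $S$.
> 3. Draw an independent $\lceil k/2\rceil\times k$ Gaussian sketch $S'$.
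> 4. $S\leftarrow S'S$ and $k\leftarrow\lceil k/2\rceil$. Go to Step 2.

The next theorem is the main result.

**Theorem 2.** *For each $0<\eta\le1$ there is a constant $C_\eta$ with the following property. Assume that $\epsilon>0$ and that the condition number is at most $\kappa$, where $\kappa\ge5$. Let $L=m\log\kappa$ and*
$$d\ge C_\eta\,(L\log^2L+\log n).$$
*Then Algorithm 1 returns a non-cyclic $(1+\eta)$-compression with probability at least $0.9$.*

*Proof.* See the Appendix. ∎

## 4. Systems that resist compression

We now construct systems that account for the terms $\log n$ and $m\log\kappa$.

### 4.1. Banks of resonators

**Proposition 1.** *Let $2\cdot41^N\le n$ and $0\le\epsilon\le1/2$. There is a single-input system with at most $n$ states and $\|G_r\|_\infty\le1.05$ for which every cyclic 2-compression by a constant matrix has at least $N$ rows.*

*Proof.* By a volume argument, the unit sphere of $\mathbb R^N$ has a $0.05$-net $v_1,\dots,v_J$ with $J\le41^N$. Let
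$$G_r(s)=\sum_{j=1}^J\frac{\lambda s}{s^2+\lambda s+j^2}\,v_j,\qquad\lambda=\frac1{40J}.$$
At $s=i\omega$, the $j$th coefficient has modulus at most one and equals one for $\omega=j$. Its modulus is at most $2\lambda$ when $||\omega|-j|\ge1/2$. Hence $\|G_r\|_\infty\le1.05$, and every real unit vector $v$ is within $0.1$ of some $g=G_r(ij)$.

By Lemma 1 and Parseval's identity, a cyclic 2-compression satisfies
$$(|g|^2-\epsilon)/2\le|Sg|^2\le2|g|^2+\epsilon .$$
Taking $v$ to be a top singular vector gives $0.9\|S\|\le\sqrt{2.92}$, so $\|S\|\le2$. A unit vector $v\in\ker S$ would then give $0.155\le|Sg|^2\le0.04$. Thus $S$ is injective. ∎

**Remark 2 (Mixing is essential).** Take $v_j$ to be the coordinate vectors of $\mathbb R^{\lfloor n/2\rfloor}$. The same proof shows that a 2-compression that only selects and rescales residuals must keep all of them.

### 4.2. Chains of all-pass filters

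Fix $K>1$ and integers $n_1,\dots,n_m\ge0$, and consider the signals
$$y_{ij}=K^j\theta(s)^ju_i,\qquad 0\le j\le n_i,\quad 1\le i\le m.$$
They are generated by a stable system with $\sum_in_i$ states. Geometric growth is also what makes online row sampling costly [7]. Put $w_k=\sum_{j=0}^kK^{2j}$ and $w_{-1}=0$.

**Proposition 2.** *In both cases below, every non-cyclic $K$-compression has at least $N$ outputs, even if it is a stable filter.*

*(a) $\epsilon=0$, and $y_r$ consists of all $N=m+\sum_in_i$ signals $y_{ij}$.*

*(b) $\epsilon=1$, and $y_r$ consists of the $N=\sum_in_i$ signals with $j\ge1$. The condition number is then $w_{\max_in_i}$.*

*Proof.* In both cases $E(u)=\sum_i\sum_{j\ge0}\|y_{ij}\|^2$. In the coordinates of Section 2.4, consider the real inputs $u_i=\sum_{k\le n_i}u_{ik}\zeta^k$, with $u_{i0}=0$ in case (b). They form a space of dimension $N$. For a nonzero input in this space, (3) gives
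$$E(u)=\sum_{i,k}w_ku_{ik}^2,\qquad E(Xu)=\sum_{i,k}w_{k-1}u_{ik}^2<K^{-2}E(u).$$

If $S$ has fewer than $N$ outputs, some such $u\ne0$ makes the constant coefficient of $Sy_r$ vanish. The constant coefficient of $\sqrt\epsilon u$ vanishes as well. Filters commute with $X$, so $E^S(u)=E^S(Xu)$. The right inequality in (2) now gives
$$E^S(u)=E^S(Xu)\le KE(Xu)<K^{-1}E(u),$$
which contradicts the left one. ∎

For example, with $K=2$ and $n\ge13m$, a condition number of $10^8$ can force $13m$ signals.

**Remark 3.** Inequality (4) holds on the whole right half-plane. For large $n$, a sketch from Theorem 1 thus preserves the half-plane frequency bound discussed in [1,4], although it is not a non-cyclic $K$-compression of the system in (a).

### 4.3. The number of signals needed

Let $d_{\rm c}(n,m)$ be the least $d$ such that every system in Section 2.1, for any $N$ and $\epsilon\ge0$, has a cyclic 2-compression by a constant matrix with at most $d$ rows. Define $d_{\rm nc}(n,m,\kappa)$ in the same way for non-cyclic compression of systems with $\epsilon>0$ and condition number at most $\kappa$. Let $d_{\rm nc}(n,m,\infty)$ refer to $\epsilon=0$.

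**Theorem 3.** *For $n\ge2$, $m\ge1$, $5\le\kappa<\infty$ and $L=m\log\kappa$,*
$$c\,(m+\log n)\le d_{\rm c}(n,m)\le C\,(m+\log n),$$
$$c\min\{n+m,\ L+\log n\}\le d_{\rm nc}(n,m,\kappa)\le\min\{n+m,\ C(L\log^2L+\log n)\},$$
$$d_{\rm nc}(n,m,\infty)=n+m .$$

*Proof.* The upper bounds follow from Theorems 1 and 2 and the 1-compression in Section 2.3. The last line then follows from Proposition 2(a).

The system $G_r=2I_m$ with $\epsilon=1$ has condition number five. It needs $m$ rows, since $E^S_T=E_T/5$ for inputs with values in $\ker S$. Proposition 1 with $\epsilon=1/2$, padded with unused inputs, has condition number below five and needs $\lfloor\log_{41}(n/2)\rfloor$ rows. Both bounds apply to both gains.

Finally, let $\ell=\lfloor\log_4(3\kappa+1)\rfloor-1$, so that $\ell\ge c\log\kappa$. For $K=2$ we have $w_\ell\le\kappa$, and Proposition 2(b) gives $d_{\rm nc}\ge\min\{n,m\ell\}$. Taking the largest applicable bound completes the proof. ∎

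## 5. Conclusion

The sign constraint that separates the cyclic from the non-cyclic gain has a large effect on how many residual signals are needed. Without regularization, the worst-case number is of order $m+\log n$ for the former and equals $n+m$ for the latter. Regularization restores a logarithmic dependence on $n$, at a cost of roughly $m\log\kappa$ signals.

The bounds for the regularized non-cyclic gain differ by a factor $\log^2L$ in the term $L$, and we have not determined whether this factor is needed. The constants in the upper bounds have not been optimized. Deterministic constructions and the effect of measurement noise are natural next questions.

## Appendix

This appendix proves Theorem 2. The error of a sketch is the norm of a self-adjoint operator $Z$ on an infinite-dimensional space. We first bound the error on a fixed finite-dimensional subspace. We then show that a power of $Z$ is controlled by polynomially many such subspaces.

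Functions are defined on the unit circle with normalized measure, and pointwise norms are Euclidean or Frobenius norms. Let $P_+$ be the projection of $\mathscr L_2$ onto $H^2$, and let $P_-=I-P_+$. For $z\in\mathbb D$, put
$$k_z(\zeta)=\frac{\sqrt{1-|z|^2}}{1-\bar z\zeta},\qquad b_z(\zeta)=\frac{\zeta-z}{1-\bar z\zeta}.$$
The harmonic measure $\mu_z$ has density $|k_z|^2$. We write $\|\cdot\|_{j,z}$ for the norm of $\mathscr L_j(\mu_z\times\mu_z)$, and $(f\otimes g)x=\langle x,g\rangle f$.

### The space of trajectories

Expand $G_r=\sum G_k\theta^k$, and put $F(\zeta)=\epsilon^{-1/2}\sum G_k^T\zeta^k$ and $N'=N+m$. By (3), the complexified trajectories $(y_r/\sqrt\epsilon,u)$ form the closed subspace
$$\mathcal Y=\{(P_+F^*u,\ u):u\in H^2(\mathbb C^m)\}\subset H^2(\mathbb C^{N'}).$$
Its orthogonal complement in $H^2$ is $\{(x,-Fx):x\in H^2(\mathbb C^N)\}$.

Spectral factorization gives a rational $\Psi$ of McMillan degree at most $n$, analytic and invertible on the closed disc, with $\Psi^*(I+F^*F)\Psi=I$ on the circle. Let
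$$\Phi=\begin{bmatrix}I\\-F\end{bmatrix}\Psi,\qquad\Pi=P_+-\Phi P_+\Phi^* .$$
Then $\Phi^*\Phi=I$ on the circle, $\Phi$ has degree at most $2n$, and $\Pi$ is the orthogonal projection onto $\mathcal Y$. For a sketch $S$, define
$$\tilde S=\operatorname{diag}(S,I_m),\qquad\Delta=\tilde S^T\tilde S-I,\qquad Z=\Pi\Delta\Pi .$$
By Section 2.4,
$$|E_T^S(u)-E_T(u)|\le\|Z\|\,E_T(u)\quad\text{for all }T\text{ and }u.\tag{5}$$

The condition number enters through the next lemma. It is a time-invariant counterpart of the determinant bound on online leverage scores in [7].

**Lemma 3.** *If the condition number is at most $\kappa$, where $\kappa\ge5$, then every scalar $\varphi\in\mathscr L_2$ satisfies*
$$\sum_{a=1}^{N'}\|\Pi(\varphi e_a)\|^2\le12L\|\varphi\|^2 .$$

*Proof.* Since $\Pi=\Pi P_+$, we may assume $\varphi\in H^2$. The sum then equals
$$N'\|\varphi\|^2-\|P_+(\Phi^*\varphi)\|^2=m\|\varphi\|^2+\|\Gamma\varphi\|^2,\qquad\Gamma\varphi\triangleq P_-(\Phi^*\varphi).$$
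A Hankel operator from scalar $H^2$ to Hilbert-space-valued functions satisfies $\|\Gamma\|^2\le4e\sup_z\|\Gamma k_z\|^2$ [12, Theorem 1.1]. We have $P_+(\Phi^*k_z)=\Phi(z)^*k_z$. Applying $1-t\le-\log t$ to the squared singular values of $\Psi(z)$ gives
$$\|\Gamma k_z\|^2=N-|\Phi(z)|^2\le N-|\Psi(z)|^2\le-\log|\det\Psi(z)|^2 .$$
The last function is harmonic, with boundary values $\log\det(I_m+FF^*)\le L$. Finally, $m+4eL\le12L$. ∎

### Sketching a fixed subspace

For a subspace $V\subset\mathcal Y$ with orthogonal projection $P_V$, let $Z_V=P_V\Delta|_V$. The moment estimate below follows Buchholz [13] and Haagerup and Thorbjørnsen [14].

**Lemma 4.** *Under the assumptions of Lemma 3, fix $V\subset\mathcal Y$ with $\dim V\le D$, where $D\ge2$. Let $S$ be a $d\times N$ Gaussian sketch and let $t>0$. If $\rho\triangleq C\sqrt{(L\log D+t)/d}\le1$, then $\|Z_V\|\le\rho$ with probability at least $1-e^{-t}$.*

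*Proof.* For $a\le N$, let $M_a:V\to\mathscr L_2$ extract coordinate $a$. Then $\sum M_a^*M_a\preceq I$, and Lemma 3 gives $\sum M_aM_a^*\preceq\Lambda I$ with $\Lambda=12L$. The operator $Z_V$ is the average of $d$ independent copies of $Y^*Y-\mathbb EY^*Y$, where $Y=\sum g_aM_a$ and the $g_a$ are independent standard Gaussians.

Wick's formula writes $\mathbb E(Y^*Y)^k$ as a sum over $(2k-1)!!$ pairings. Read the term of one pairing from right to left, storing each open index in an auxiliary tensor factor $\mathbb C^N$. With $R_a$ equal to $M_a$ or $M_a^*$, opening a pair applies $y\mapsto\sum e_a\otimes R_ay$, and closing a pair applies $\sum e_a\otimes y_a\mapsto\sum R_ay_a$. Each of these $2k$ maps has norm at most $\sqrt\Lambda$. The first opens with $M_a$ and the last closes with $M_a^*$, so those two have norm at most one. Hence
$$\mathbb E(Y^*Y)^k\preceq2^kk!\,\Lambda^{k-1}I .$$

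Summing the exponential series gives $\log\mathbb Ee^{\lambda Y^*Y}\preceq\lambda\mathbb EY^*Y+8\lambda^2\Lambda I$ for $|\lambda|\le1/(4\Lambda)$. For independent Hermitian matrices $H_i$ and fixed Hermitian $H$, one has [15]
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum H_i\Big)\le\operatorname{tr}\exp\Big(H+\sum\log\mathbb Ee^{H_i}\Big).$$
Therefore $\mathbb E\operatorname{tr}e^{\lambda dZ_V}\le De^{8d\lambda^2\Lambda}$. The values $\lambda=\pm\sqrt{\log(2D)/(8d\Lambda)}$ are admissible because $\rho\le1$. They give $\mathbb E\|Z_V\|\le C\sqrt{L\log D/d}$.

Let $f(S)$ be the maximum of $|\|\tilde Sy\|-1|$ over unit $y\in V$. This function is 1-Lipschitz, and $f\le\|Z_V\|\le f(2+f)$. Gaussian concentration completes the proof. ∎

### From local to global bounds

Testing on the kernels $k_z$ gives no dimension-free bound for operators with vector-valued domain [16]. A polynomial loss is enough for us, because we will take a root of logarithmic order. The next lemma is a form of convex body domination [17], which Hytönen [18] applied to operators of this shape. We give a proof by stopping times, in the manner of [19], to make the dependence on $r$ explicit.

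**Lemma 5.** *Let $f_i,g_i$, for $1\le i\le r$, be continuous vector functions. Let*
$$Wx=\sum_if_iP_+(g_i^*x),\qquad\Omega(\zeta,\xi)=\sum_if_i(\zeta)g_i(\xi)^* .$$
*Then $\|W\|\le Cr^3\sup_{z\in\mathbb D}\|\Omega\|_{3,z}$.*

*Proof.* For continuous $x,x'$, let $U=(g_i^*x)_i$ and $U'=(f_i^*x')_i$, extended harmonically to the disc. Let $\beta_t$ be planar Brownian motion from zero, with exit time $\tau$. The Itô isometry gives
$$\langle Wx,x'\rangle=\langle P_+U,P_+U'\rangle=U'(0)^*U(0)+2\,\mathbb E\int_0^\tau(\partial U')^*(\partial U)(\beta_t)\,dt,\tag{6}$$
where $\partial=\partial/\partial z$. Put
$$R(z)=\iint|U'(\zeta)^*U(\xi)|\,d\mu_z(\zeta)\,d\mu_z(\xi).$$

We define stopping times, starting from $\sigma_0=0$. Suppose that $\sigma_j<\tau$, and let $z=\beta_{\sigma_j}$. The compact set $\{\int\varphi U\,d\mu_z:|\varphi|\le1\}$ has the same span as the values of $U$. Choose from it, measurably in $z$, a basis $h_i$ of this span whose determinant has maximal modulus. Write $U=\sum\alpha_ih_i$ and $\alpha_i'=h_i^*U'$. Cramer's rule and the definition of $R$ give
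$$\int|\alpha_i|\,d\mu_z\le1,\qquad\int|\alpha_i'|\,d\mu_z\le R(z).$$

Let $\sigma_{j+1}$ be the first later time at which some $|\alpha_i(\beta_t)|>4r$ or some $|\alpha_i'(\beta_t)|>4rR(z)$, capped at $\tau$. By Doob's inequality, $\sigma_{j+1}=\tau$ with conditional probability at least $1/2$.

We have $(\partial U')^*\partial U=\sum_i\overline{\partial\alpha_i'}\,\partial\alpha_i$. By Cauchy–Schwarz and the Itô isometry, the interval $[\sigma_j,\sigma_{j+1}]$ contributes at most $r\cdot4r\cdot4rR(z)$ to (6), conditionally on its start. The events $\{\sigma_j<\tau=\sigma_{j+1}\}$ are disjoint, so summing over $j$ yields
$$|\langle Wx,x'\rangle|\le(1+32r^3)\,\mathbb E\sup_{t<\tau}R(\beta_t).$$

Finally, $U'(\zeta)^*U(\xi)=x'(\zeta)^*\Omega(\zeta,\xi)x(\xi)$, and Hölder's inequality gives
$$R(z)\le\|\Omega\|_{3,z}\Big(\int|x|^{3/2}d\mu_z\Big)^{2/3}\Big(\int|x'|^{3/2}d\mu_z\Big)^{2/3}.$$
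Both integrals are martingales along $\beta_t$. Cauchy–Schwarz and Doob's inequality with exponent $4/3$ bound $\mathbb E\sup R$ by $C\sup_z\|\Omega\|_{3,z}\|x\|\|x'\|$. ∎

### One halving step

**Lemma 6.** *Under the assumptions of Lemma 3, let $N\ge2$ and*
$$\chi(N)\triangleq C_0\Big(\frac{L\log^2N+\log n}{N}\Big)^{1/6},$$
*where $C_0$ is a sufficiently large absolute constant. If $\chi(N)\le1$, then a $\lceil N/2\rceil\times N$ Gaussian sketch satisfies $\|Z\|\le\chi(N)$ with probability at least $1-2/N$.*

*Proof.* The hypothesis forces $N$ to exceed both $m$ and a large absolute constant. Thus $N'\le2N$ and $p\triangleq\lceil\log N\rceil\ge6$. By (1), we have $\|S\|\le3$, and hence $\|\Delta\|\le8$, except with probability $2e^{-N/16}\le1/N$. We work on this event and estimate
$$W=Z^p=(\Pi\Delta)^p\Pi .$$

**(Step 1: commutators.)** For an operator $Y$, let $\nabla_zY=Y-b_zY\bar b_z=[Y,b_z]\bar b_z$. On scalar functions, $\nabla_zP_+=k_z\otimes k_z$. Therefore
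$$\nabla_z\Pi=\sum_v\pm(k_zv)\otimes(k_zv),$$
where $v$ runs over the $N'$ coordinate vectors and the $N$ columns of $\Phi$. Each $v$ has pointwise norm one. Since $\Delta$ commutes with $b_z$, the product rule gives
$$[W,b_z]=\sum_{j=0}^p\sum_v\pm\big((\Pi\Delta)^jk_zv\big)\otimes\big((\Pi\Delta)^{p-j}\bar b_zk_zv\big).\tag{7}$$
The number of terms is $r\le3(p+1)N\le C^p$.

At $z=0$ this says that $\nabla_0W=\sum_{i\le r}f_i\otimes g_i$, with
$$f_i=\pm(\Pi\Delta)^jv,\qquad g_i=\zeta(\Pi\Delta)^{p-j}\bar\zeta v .$$
These functions are rational and have no poles on the circle. Since $W=WP_+$, the operators $\zeta^lW\bar\zeta^l$ tend strongly to zero. Telescoping gives
$$Wx=\sum_{l\ge0}\zeta^l(\nabla_0W)\bar\zeta^lx=\sum_if_iP_+(g_i^*x).$$
So $W$ has the form in Lemma 5. It follows that $\nabla_zW$ has the kernel $k_z(\zeta)\Omega(\zeta,\xi)\overline{k_z(\xi)}$. In particular,
$$\|\Omega\|_{2,z}=\|[W,b_z]\|_{\rm HS}.\tag{8}$$

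**(Step 2: a crude bound at every point.)** Comparing this kernel with (7) writes $\Omega$ as a sum of $r$ terms $\pm f(\zeta)g(\xi)^*$, where
$$f=k_z^{-1}(\Pi\Delta)^jk_zv,\qquad g=b_zk_z^{-1}(\Pi\Delta)^{p-j}k_z\bar b_zv .$$
The operator $k_z^{-1}P_+k_z$ is the orthogonal projection of $\mathscr L_2(\mu_z)$ onto the analytic functions. The change of variable $b_z$ turns it into $P_+$. By the M. Riesz theorem for Hilbert-space-valued functions, its norm on $\mathscr L_6(\mu_z)$ is bounded by an absolute constant. The same then holds for $k_z^{-1}\Pi\Delta k_z$, so
$$\|\Omega\|_{6,z}\le rC^p\quad\text{for all }z.\tag{9}$$

**(Step 3: a grid that does not depend on $S$.)** Write $\Phi$ as a polynomial matrix divided by a polynomial $q$, both of degree at most $2n$, where $q$ has no zeros in the closed disc. Put $\nu=2n+1$. Let $\mathcal R_j$ be the space of trigonometric polynomials of degree at most $\nu j$, divided by $|q|^{2j}$.

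These spaces are closed under conjugation and satisfy $\mathcal R_j\mathcal R_l\subset\mathcal R_{j+l}$. The space $\mathcal R_1$ contains $1$, $\zeta$ and the entries of $\Phi$. Moreover,
$$\mathcal R_j=\big\{a/q^j+\overline{a'/q^j}:\ a,a'\text{ polynomials of degree at most }\nu j\big\},\tag{10}$$
because the right side is contained in the left and both have dimension $2\nu j+1$.

By (10), $P_+$ preserves $\mathcal R_j$, so $\Pi$ raises the index by at most two. Hence the entries of all $f_i,g_i$ lie in $\mathcal R_{2p+3}$. Now
$$\|\Omega\|_{2,z}^2=\sum_{i,l}\int f_l^*f_i\,d\mu_z\int g_i^*g_l\,d\mu_z ,$$
and the integrands lie in $\mathcal R_J$ with $J=4p+6$. Each integral is obtained by evaluating the representation (10) at $z$. Thus $|q(z)|^{4J}\|\Omega\|_{2,z}^2$ is a polynomial in $(\operatorname{Re}z,\operatorname{Im}z)$ of degree at most $4\nu J$.

The function $z\mapsto\|\Omega\|_{2,z}^2$ is bounded. Lemma 2 therefore gives a set $\mathcal X_0\subset\mathbb D$ of at most $C(np)^4$ points, independent of $S$, with
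$$\sup_{z\in\mathbb D}\|\Omega\|_{2,z}^2\le2\max_{z\in\mathcal X_0}\|\Omega\|_{2,z}^2.\tag{11}$$

**(Step 4: a small subspace for each grid point.)** Fix $z\in\mathcal X_0$. Let $\mathcal S_0$ be the span of the entries of all the functions $k_zv$ and $\bar b_zk_zv$. With $\Pi_{aa'}$ denoting the scalar operator entries of $\Pi$, define
$$\mathcal S_{j+1}=\mathcal S_j+\sum_{a,a'}\Pi_{aa'}\mathcal S_j,\qquad V_z=\Pi\big(\mathcal S_p^{N'}\big)\subset\mathcal Y .$$
The space $V_z$ does not depend on $S$. Its dimension is at most $2N'(1+N'^2)^{p+1}\le\exp(C\log^2N)$.

Apply Lemma 4 with $t=\log(N|\mathcal X_0|)$. Outside a further event of probability at most $1/N$, every $z\in\mathcal X_0$ satisfies
$$\|Z_{V_z}\|\le\rho\triangleq C\sqrt{(L\log^2N+\log n)/N}\le1 .$$

Let $x$ be one of the unit vectors $k_zv$ or $\bar b_zk_zv$. Since $\Delta$ is a constant matrix, the entries of $(\Pi\Delta)^jx$ lie in $\mathcal S_j$. Hence $(\Pi\Delta)^jx\in V_z$ for $1\le j\le p$, and so
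$$(\Pi\Delta)^jx=Z_{V_z}^{\,j-1}\Pi\Delta x .$$
This gives $\|(\Pi\Delta)^jx\|\le8\rho^{j-1}$, a bound that also holds for $j=0$. By (7), (8) and (11),
$$\sup_{z\in\mathbb D}\|\Omega\|_{2,z}\le Cr\rho^{p-2}.\tag{12}$$

**(Step 5: taking the root.)** Hölder's inequality gives $\|\Omega\|_{3,z}^2\le\|\Omega\|_{2,z}\|\Omega\|_{6,z}$. Since $Z$ is self-adjoint, Lemma 5 together with (9) and (12) yields
$$\|Z\|^p=\|W\|\le C^pr^4\rho^{(p-2)/2}.$$
As $r\le C^p$, $p\ge6$ and $\rho\le1$, we obtain $\|Z\|\le C\rho^{1/3}\le\chi(N)$. ∎

### Proof of Theorem 2

*Proof.* If $N\le d$, the algorithm returns the identity. Otherwise, let $\chi$ be the function in Lemma 6 with $2\kappa$ in place of $\kappa$, and note that $m\log(2\kappa)\le2L$.

List the sizes that the algorithm halves, from last to first, as $N_0,N_1,\dots$. Then $N_j>2^jd$. For large $d$, the function $\chi$ decreases on $[d,\infty)$, so
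$$\sum_j\chi(N_j)\le\chi(d)\sum_{j\ge0}\big((j+1)^22^{-j}\big)^{1/6}\le C\chi(d),\qquad\sum_j\frac2{N_j}\le\frac4d .$$
Since $L\ge\log5>1$, we can choose $C_\eta$, depending only on $\eta$, so that the first sum is at most $\eta/4$ and the second is at most $0.1$.

Suppose that all stages before a given one satisfy the conclusion of Lemma 6. By (5), they have changed every energy by a factor between $1-\eta/4$ and $e^{\eta/4}\le2$. Letting $T\to\infty$ shows that the current residual has condition number at most $2\kappa$. It is an output of the same pair $(A,B)$. Hence Lemma 6 applies to the given stage, conditionally on the earlier ones.

With probability at least $0.9$, all stages therefore succeed. In that event,
$$(1+\eta)^{-1}E_T\le(1-\eta/4)E_T\le E_T^S\le e^{\eta/4}E_T\le(1+\eta)E_T$$
for every input and horizon. Lemma 1 completes the proof. ∎
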